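# A short proof of the central limit theorem for mixed semimartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed semimartingale is the sum of a continuous Itô semimartingale and a possibly correlated fractional process with stochastic volatility. Chong, Delerue and Mies estimated its parameters at optimal rates by means of a stable functional central limit theorem for sample autocovariances. We give a short proof of that theorem, for all Hurst parameters $H\ne\frac12$ at once and under weaker assumptions. It rests on an elementary lemma: once products of increments are centered by their brackets, the increments may be perturbed by errors that vanish in mean square, however slowly. We then deduce the limit theory of the estimators and give a direct proof that their rates are optimal.

## 1. Introduction

Cheridito [3] studied the sum of a Brownian motion and an independent fractional Brownian motion (fBm), and found that it is a semimartingale when $H>\frac34$. Chong, Delerue and Mies [5] allowed the summands to be correlated, as in
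$$Y_t=\sigma B_t+K_H^{-1}\int_{-\infty}^t\big\{(t-s)^{H-\frac12}-(-s)_+^{H-\frac12}\big\}(\rho\,dB_s+\rho'\,dB'_s).\tag{1.1}$$
Here $B,B'$ are independent Brownian motions and $K_H=\Gamma(H+\frac12)/\sqrt{\sin(\pi H)\Gamma(2H+1)}$. They showed that correlation makes $H$ identifiable throughout its range, even when the coefficients are stochastic processes. The main theorem behind their analysis is a stable central limit theorem (CLT) for the sample autocovariances of the increments [5, Theorem 2.1].

The only proof we know of is the one in [5], which follows the multiscale method of [1, 4, 7]. For $H>\frac12$, the increments are truncated at a carefully chosen polynomial lag and the statistic is centered by conditional expectations. The fractional part is then removed along a chain of intermediate scales, whose length is unbounded as $H\downarrow\frac12$. Further expansions and parity arguments identify the conditional expectations. The case $H<\frac12$ is treated separately, by modifying the proof in [4]. Throughout, each approximation error has to beat a prescribed power of the sampling step.

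Our proof removes this requirement from the fluctuation part of the argument. Each increment is the terminal value of a martingale, and we center the product of two increments by the *bracket* of their martingales. The brackets add up to averages of ordinary Riemann sums, which give all three centering terms directly. For the centered products, Lemma 5.1 shows that mean-square approximations of the increments are harmless, whatever their rate. One application of the lemma deletes the smoother component, cuts off the past and freezes the volatility. What remains is a martingale difference array of conditionally Gaussian quadratic forms.

The ingredients have precedents. Itô's product formula is the classical route to the CLT for realized variance [9, Section 5.4]. Quadratic structure is exploited for a different fractional statistic in [6], and [5] suggests that it should permit rougher volatility. Splitting a sum into martingales indexed by the lag and applying Doob's inequality to each goes back to McLeish [10] and Hannan [8]; see also [12]. Our contribution is the stability lemma obtained by combining these ideas, together with the observation that one bound, (5.4), makes it applicable for every $H$. The argument is specific to products. It does not give the extension to general even test functions in [5, Appendix A].

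Section 2 states the CLT, and Sections 3 and 4 state the results on estimation. Section 5 contains the entire proof of the CLT. Besides basic stochastic calculus, it uses only the stable CLT for martingale differences. The remaining results are proved in Section 6. No result of [4] or [5] is used. We write $A\lesssim B$ for an inequality up to a constant that is independent of $n$ and of running indices, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$.

## 2. The central limit theorem

Let $W=(B,B')$ be a standard two-dimensional Brownian motion on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. Put $u=(\sigma,0)$ and $v=(\rho,\rho')$, and consider
$$Y_t=Y_0+\int_0^ta_s\,ds+\int_0^tu_s\cdot dW_s+\int_0^tg(t-s)v_s\cdot dW_s.\tag{2.1}$$
The coefficients are predictable and $g(t)=K_H^{-1}t^{H-1/2}+g_0(t)$ for $t>0$, where $H\in(0,1)\setminus\{\frac12\}$, $g_0\in C^1([0,\infty))$ and $g_0(0)=0$.

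For $\gamma\in(0,1]$, call a process *$\gamma$-regular* if it can be written as $x=x^{(0)}+M^x$ with the following properties. The process $M^x$ is a continuous local martingale, starting at $0$, whose bracket has a locally bounded density. The process $x^{(0)}$ is locally bounded and, for every $T$,
$$\mathbb E\big[1\wedge|x^{(0)}_t-x^{(0)}_s|\big]\lesssim|t-s|^\gamma,\qquad s,t\le T.\tag{2.2}$$

**Assumption (R).** The drift $a$ is locally bounded, and $\sigma,\rho,\rho'$ are $\gamma$-regular for some $\gamma>H\wedge(1-H)$. If $H<\frac12$, then $\rho,\rho'$ are also $\gamma'$-regular for some $\gamma'>\frac12$.

Assumption (CLT) of [5] implies (R) with $\gamma=\frac12$. Here the conditions on $\rho$ are understood to apply to $(\rho,\rho')$, as they do in the proof in [5, Appendix A].

For $h\in(0,1)$ and $p\in\mathbb Z$, define
$$\Gamma^h_p=\tfrac12\big(|p+1|^{2h}-2|p|^{2h}+|p-1|^{2h}\big),\qquad\Phi^h_p=\frac{2}{K_h(h+\frac12)}\,\Gamma_p^{h/2+1/4}.$$
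Fix $r\in\mathbb N$. Let $\Gamma^h,\Phi^h\in\mathbb R^r$ collect the lags $0,\dots,r-1$, and let $e_1=(1,0,\dots,0)^T$. For $\Delta=\Delta_n\to0$, put $\Delta_i^nY=Y_{i\Delta}-Y_{(i-1)\Delta}$ and
$$\widehat V^n_t=\Big(\sum_{i=j+1}^{[t/\Delta]}\Delta^n_iY\,\Delta^n_{i-j}Y\Big)_{j=0}^{r-1},\qquad\mu_n(h,c,\ell,p)=c\,e_1+\Delta^{h-\frac12}\ell\,\Phi^h+\Delta^{2h-1}p\,\Gamma^h.$$
The quantity of interest is $\Theta_t=(H,C_t,\Lambda_t,\Pi_t)$, where
$$C_t=\int_0^t\sigma_s^2\,ds,\qquad\Lambda_t=\int_0^t\sigma_s\rho_s\,ds,\qquad\Pi_t=\int_0^t|v_s|^2\,ds.$$
The index and the volatility of the rougher component are
$$(\alpha,w)=(H,v)\ \text{ if }H<\tfrac12,\qquad(\alpha,w)=(\tfrac12,u)\ \text{ if }H>\tfrac12.$$

**Theorem 2.1.** *Under Assumption (R),*
$$\Delta^{\frac12-2\alpha}\big\{\widehat V^n_t-\mu_n(\Theta_t)\big\}\overset{\mathrm{st}}{\Longrightarrow}\mathcal Z,$$
*stably in law for the local uniform topology. The continuous process $\mathcal Z$ is defined on a very good filtered extension. Given $\mathcal F$, it is centered Gaussian with independent increments and covariance $\mathcal C\int_0^t|w_s|^4ds$, where*
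$$\mathcal C^{jj'}=\sum_{p\in\mathbb Z}\big(\Gamma^\alpha_p\Gamma^\alpha_{p+j-j'}+\Gamma^\alpha_{p-j'}\Gamma^\alpha_{p+j}\big).\tag{2.3}$$

For $H>\frac12$ we have $\mathcal C=\operatorname{diag}(2,1,\dots,1)$ and $|w|^4=\sigma^4$, which is Part 1 of [5, Theorem 2.1]. For $H<\frac12$ we obtain Part 2. In the notation used there, the terms $p=\pm k$ of (2.3) are $v^{H,k}_{jj'}$ and $v^{H,k}_{j'j}$; the second is misprinted in [5] without the transposition.

The CLT also yields [5, Theorem 1.1]. In model (1.1), write $\Lambda=\sigma\rho$ and $\Pi=\rho^2+\rho'^2$. Let $\beta(h)$, $h\in(0,1)$, denote independent standard fBms.

**Corollary 2.2.** *If $\Lambda\ge0$, the process (1.1) has the law of $\sigma\beta(\frac12)+\sqrt{\Phi_0^H\Lambda}\,\beta(\frac H2+\frac14)+\sqrt\Pi\,\beta(H)$. If $\Lambda\neq0$, it is not a semimartingale, and its law on any $[0,T]$ is singular to those of $\sigma\beta(\frac12)$ and $\sqrt\Pi\,\beta(H)$.*

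## 3. Semiparametric estimation

Fix $T>0$ and possibly random symmetric positive definite matrices $\mathcal W_n,\mathcal W$ with $\mathcal W_n\to\mathcal W$ in probability. The estimator of [5] is a zero of
$$F_n(\theta)=\nabla_\theta\big|\mathcal W_n^{1/2}(\widehat V^n_T-\mu_n(\theta))\big|^2,\qquad\theta=(h,c,\ell,p)\in(0,1)\times\mathbb R^3.$$
Its rate matrix $D_n$ has diagonal $(d_1,\dots,d_4)$ and one further nonzero entry. These entries and a matrix $J\in\mathbb R^{r\times4}$ are given by the following table.

| | $H<\frac12$ | $H>\frac12$ |
|---|---|---|
| $(d_1,\dots,d_4)$ | $(\Delta^{1/2},\Delta^{2H-1/2},\Delta^H,\Delta^{1/2})$ | $(\Delta^{1-H},\Delta^{1/2},\Delta^{1-H},\Delta^{3/2-2H})$ |
| further entry | $(D_n)_{41}=2\Pi_Td_1\log\Delta^{-1}$ | $(D_n)_{31}=\Lambda_Td_1\log\Delta^{-1}$ |
| $J$ | $(\Pi_T\partial_H\Gamma^H,e_1,\Phi^H,\Gamma^H)$ | $(\Lambda_T\partial_H\Phi^H,e_1,\Phi^H,\Gamma^H)$ |

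**Theorem 3.1.** *Assume (R) and $r\ge4$. Suppose that, almost surely, $\Pi_T>0$ if $H<\frac12$ and $\Lambda_T\ne0$ if $H>\frac12$.*

1. *The matrix $E=J^T\mathcal WJ$ is invertible. There are $\widehat\Theta_n$ with $\mathbb P(F_n(\widehat\Theta_n)=0)\to1$ and*
$$D_n^{-1}(\widehat\Theta_n-\Theta_T)\overset{\mathrm{st}}{\longrightarrow}E^{-1}J^T\mathcal W\mathcal Z_T.$$
2. *If $\mathbb P(F_n(\widetilde\Theta_n)=0)\to1$ and the first coordinate of $\widetilde\Theta_n$ tends to $H$ in probability, then $\mathbb P(\widetilde\Theta_n=\widehat\Theta_n)\to1$.*
3. *One may fix $c=0$ if $H<\frac14$, or $p=0$ if $H>\frac34$, and take the gradient in the other three variables. Parts 1 and 2 then hold for those variables, with the corresponding column of $J$ and row and column of $D_n$ deleted.*

**Remark 3.2.** This contains Parts 1–4 of [5, Theorem 3.1], where $r\ge5$ is assumed and invertibility is checked by computer algebra. Part 5 there concerns the four-parameter fit when $H\notin[\frac14,\frac34]$. Our Part 1 gives the rates asserted there, but shows that the limit law must be corrected, since it is not in general that of the reduced fit. For example, take $H>\frac34$ and let $\mathcal W$ be the inverse conditional covariance of $\mathcal Z_T$. The two limiting covariances are then a $3\times3$ block of $E^{-1}$ and the inverse of the same block of $E$. They differ because $e_1^T\mathcal W\Gamma^H\ne0$.

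## 4. Lower bounds

Suppose that (1.1) is observed at the times $i\Delta\le1$. The parameter $\theta=(H,\sigma^2,\Lambda,\Pi)$ ranges over the open set on which $H\ne\frac12$, $\sigma^2>0$ and $0<\Lambda^2<\sigma^2\Pi$. Fix $\theta_0$ in this set and evaluate $D_n$ at $\Theta_1=\theta_0$. Let $R_{n,k}$ be the largest modulus of an entry in row $k$. Then $R_{n,k}\to0$, except when $k=2$ and $H\le\frac14$, or $k=4$ and $H\ge\frac34$.

**Theorem 4.1.** *If $R_{n,k}\to0$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{|\theta-\theta_0|\le1/|\log\Delta|}\mathbb P_\theta\big(|\widehat\theta_k-\theta_k|\ge cR_{n,k}\big)>0,$$
*where the infimum is over all estimators.*

This implies [5, Theorem 4.1] and matches Theorem 3.1, including the logarithmic factors.

## 5. Proof of Theorem 2.1

Fix $T$ and put $N=[T/\Delta]$. Two sequences of processes satisfy $X^n\approx X'^n$ if their difference tends to $0$ in probability, uniformly on $[0,T]$. A sum $\sum_i$ without limits runs over $1\le i\le t/\Delta$.

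We first localize. Truncate $a$ and each $x^{(0)}$ at a high level, which preserves (2.2). Stop each $M^x$ so that it and the density of its bracket are bounded. Nothing changes on $[0,T]$ outside an event of arbitrarily small probability. So we may assume that the coefficients are bounded and that each $\gamma$-regular coefficient satisfies
$$\mathbb E|x^{(0)}_t-x^{(0)}_s|+\mathbb E|x_t-x_s|^2\lesssim|t-s|^\gamma.\tag{5.1}$$
By the stochastic Fubini theorem, $g_0$ contributes a drift $\int_0^tg_0'(t-s)v_s\cdot dW_s$. We absorb it into $a$. From now on $g_0=0$, and all we use about $a$ is $\mathbb E\int_0^Ta_s^2\,ds<\infty$.

Let
$$k_H(z)=K_H^{-1}\big(z_+^{H-\frac12}-(z-1)_+^{H-\frac12}\big),\qquad k_{1/2}=\mathbf 1_{(0,1]}.$$
The Mandelbrot–Van Ness representation of fBm and direct integration give, for $j\in\mathbb Z$ and $h\in\{H,\frac12\}$,
$$\int k_h(z)k_h(z-j)\,dz=\Gamma^h_j,\qquad\int\big\{k_H(z)k_{1/2}(z-j)+k_{1/2}(z)k_H(z-j)\big\}dz=\Phi^H_j.\tag{5.2}$$
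Local square integrability and the mean value theorem give
$$\int_{m-1}^mk_H(z)^2\,dz\lesssim m^{2H-3},\qquad m\ge1.\tag{5.3}$$

Put $A_t=\int_0^ta_s\,ds$ and define continuous martingales
$$\xi_i(t)=\Delta^{-\alpha}\int_0^t\big\{k_{1/2}(i-s/\Delta)\,u_s+\Delta^{H-\frac12}k_H(i-s/\Delta)\,v_s\big\}\cdot dW_s.$$
In formulas, a martingale or a bracket without a time argument stands for its terminal value. Thus $\Delta^n_iY=\Delta^n_iA+\Delta^\alpha\xi_i$, where all three terms are taken to be $0$ for $i\le0$.

### Step 1: A stability lemma

Let $I_{i,m}=((i-m)\Delta,(i-m+1)\Delta]$ be the $m$th sampling interval counted backward from $i\Delta$. Consider an array $(\eta_i)_{i\le N}$, depending on $n$, of continuous martingales that start at $0$, with $\eta_i$ constant after time $i\Delta$. Call the array *admissible* if, for a deterministic constant $K$, the increments of the brackets satisfy
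$$\langle\eta_i\rangle(I_{i,m})\le Km^{-2}\quad\text{a.s., for all $n$ and }1\le m\le i\le N.\tag{5.4}$$
Admissible arrays form a vector space, which is preserved by the shift $i\mapsto i-j$ for fixed $j\ge0$.

The array $(\xi_i)$ is admissible. Indeed, by (5.3),
$$\langle\xi_i\rangle(I_{i,m})\lesssim\mathbf 1_{\{m=1\}}+\Delta^{2H-2\alpha}m^{2H-3}.$$
The last term is at most $m^{-2}$ if $H<\frac12$. If $H>\frac12$, it equals $(m\Delta)^{2H-1}m^{-2}$, and $m\Delta\le T$.

Write $\eta\diamond\eta'=\eta\eta'-\langle\eta,\eta'\rangle$ for the centered product of terminal values. It is symmetric and bilinear.

**Lemma 5.1.** *If $(\eta_i)$ and $(\eta'_i)$ are admissible and $\delta_n=\Delta\sum_{i\le N}\|\eta_i\|_2\to0$, then $\sqrt\Delta\sum_i\eta_i\diamond\eta_i'\approx0$.*

*Proof.* By Itô's formula, $\eta_i\diamond\eta_i'=\int\eta_i\,d\eta_i'+\int\eta_i'\,d\eta_i$. Write either integral as
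$$\int U_i\,dU_i'=\sum_{m\ge1}X_{i,m},\qquad X_{i,m}=\mathbf 1_{\{m\le i\}}\int_{I_{i,m}}U_i\,dU_i'.$$
The Itô isometry and the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities give
$$\mathbb EX_{i,m}^2\le\mathbb E\Big[\sup_{s\in I_{i,m}}U_i(s)^2\,\langle U_i'\rangle(I_{i,m})\Big]\lesssim\big\|\langle U_i\rangle_{(i-m+1)\Delta}\big\|_2\,\big\|\langle U_i'\rangle(I_{i,m})\big\|_2.$$
By (5.4), the two factors are at most $2K/m$ and $K/m^2$. The factor that involves $\eta_i$ is also at most $\|\langle\eta_i\rangle\|_2\le\sqrt{2K}\,\|\eta_i\|_2$, because $\langle\eta_i\rangle\le2K$. Hence $\mathbb EX_{i,m}^2\lesssim m^{-3}\wedge\|\eta_i\|_2$.

For fixed $m$, the $X_{i,m}$ are martingale differences in $i$. The inequalities of Minkowski and Doob yield
$$\Big\|\sup_{t\le T}\Big|\sqrt\Delta\sum_i\sum_{m\ge1}X_{i,m}\Big|\Big\|_2\le2\sum_{m\ge1}\Big(\Delta\sum_{i\le N}\mathbb EX_{i,m}^2\Big)^{1/2}\lesssim\sum_{m\ge1}(m^{-3}\wedge\delta_n)^{1/2}.$$
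The right-hand side tends to $0$ by dominated convergence. ∎

### Step 2: Removing the drift

We show that, for $0\le j<r$,
$$\Delta^{\frac12-2\alpha}(\widehat V^n_t)_j\approx\sqrt\Delta\sum_i\xi_i\xi_{i-j}.\tag{5.5}$$
Products of two drift increments are negligible, since $\sum_{i\le N}(\Delta_i^nA)^2\le\Delta\int_0^Ta_s^2ds$. The mixed products carry the bounded factor $\Delta^{1/2-\alpha}$. So it suffices to prove $\mathbb ES_n(a)\to0$ for each fixed $p\in\mathbb Z$, where
$$S_n(a)=\sup_{t\le T}\Big|\sum_i\Delta^n_iA\,\xi_{i+p}\Big|.$$

The map $S_n$ is sublinear, and Cauchy–Schwarz gives $\mathbb ES_n(a)\lesssim\|a\|_{L^2(\Omega\times[0,T])}$. By density we may therefore take $a=\Xi\,\mathbf 1_{[0,t_0]}$, with $\Xi$ a bounded random variable. Adaptedness plays no role here.

For such $a$ the sum telescopes. Let $\widetilde Y$ be the sum of the two stochastic integrals in (2.1). It has locally bounded fourth moments, so
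$$\mathbb ES_n(a)\lesssim\Delta^{1-\alpha}\,\mathbb E\max_{0\le q\le N+|p|}|\widetilde Y_{q\Delta}|\lesssim\Delta^{1-\alpha-\frac14}\to0.$$

### Step 3: Summing the brackets

For a process $c$, set $c_s=0$ for $s\le0$ and define the shifted Riemann sums $\mathcal R_t(c,z)=\Delta\sum_ic_{(i-z)\Delta}$ for $z\ge0$.

**Lemma 5.2.** *If $c=xy$ is a product of two $\gamma$-regular coefficients, then, uniformly in $z\ge0$,*
$$\mathbb E\sup_{t\le T}\Big|\mathcal R_t(c,z)-\int_0^tc_s\,ds\Big|\lesssim\Delta^\gamma+\Delta(z\wedge N).$$

*Proof.* Replacing $z$ by its fractional part adds at most $z\wedge N$ bounded terms to the sum. So let $z<1$, and put $t_i=i\Delta$. Up to $O(\Delta)$, the error is $\sum_i\int_{t_{i-1}}^{t_i}(c_{(i-z)\Delta}-c_s)\,ds$. For $s\in(t_{i-1},t_i]$, write
$$c_s=x_{t_{i-1}}y_{t_{i-1}}+\big\{x_{t_{i-1}}(M^y_s-M^y_{t_{i-1}})+y_{t_{i-1}}(M^x_s-M^x_{t_{i-1}})\big\}+\varepsilon_s.$$
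The first term cancels. By (5.1), $\mathbb E|\varepsilon_s|\lesssim\Delta^\gamma$, so the last term contributes $O(\Delta^\gamma)$. The term in braces produces martingale differences of $L^2$ norm $O(\Delta^{3/2})$, and contributes $O(\Delta)$ by Doob's inequality. ∎

Fix $j$. Let $\varphi$ be the second integrand in (5.2), and let $\chi(z)=k_H(z)k_H(z-j)$. The substitution $z=i-s/\Delta$ gives the exact identity
$$\begin{aligned}\Delta^{2\alpha}\sum_i\langle\xi_i,\xi_{i-j}\rangle={}&\mathbf 1_{\{j=0\}}C_{[t/\Delta]\Delta}+\Delta^{H-\frac12}\int_0^\infty\varphi(z)\mathcal R_t(\sigma\rho,z)\,dz\\&+\Delta^{2H-1}\int_0^\infty\chi(z)\mathcal R_t(|v|^2,z)\,dz.\end{aligned}$$
If we replace $C_{[t/\Delta]\Delta}$ by $C_t$ and the Riemann sums by integrals, the right-hand side becomes $\mu_n(\Theta_t)_j$, by (5.2).

To bound the error, note that $\varphi$ is integrable with compact support. By (5.3), $\chi$ is integrable and
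$$\int|\chi(z)|(z\wedge N)\,dz\lesssim\sum_{m\ge1}m^{2H-3}(m\wedge N)\lesssim\Delta^{2\alpha-2H}.$$
Put $\gamma'=\gamma$ if $H>\frac12$. By Lemma 5.2, the expected supremum of the error, multiplied by $\Delta^{1/2-2\alpha}$, is
$$\lesssim\Delta^{\frac12}+\Delta^{\gamma-(2\alpha-H)}+\Delta^{\gamma'-\frac12+2H-2\alpha}.$$
The second exponent is positive because $2\alpha-H=H\wedge(1-H)$. The third equals $\gamma'-\frac12>0$ if $H<\frac12$, and exceeds $H-\frac12$ if $H>\frac12$. Together with (5.5), this proves
$$\Delta^{\frac12-2\alpha}\big\{\widehat V^n_t-\mu_n(\Theta_t)\big\}_j\approx\sqrt\Delta\sum_i\xi_i\diamond\xi_{i-j}.\tag{5.6}$$

### Step 4: Gaussian blocks and the martingale CLT

Take any integers $L=L_n\to\infty$ with $L^3\Delta\to0$, and let $\tau_b=bL\Delta$ for $b\ge0$. For $i=bL+l$ with $1\le l\le L$, and for $0\le j<r$, set
$$\bar\xi_{i,j}(t)=\Delta^{-\frac12}\int_0^t\mathbf 1_{\{s>\tau_b\}}\,k_\alpha(i-j-s/\Delta)\,w_{\tau_b}\cdot dW_s.$$
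For each $j$ this array is admissible, by the same calculation as for $(\xi_i)$. It arises from $\xi_{i-j}$ by deleting the smoother component, discarding the integral up to $\tau_b$, and freezing $w$. The Itô isometry and (5.1) bound these three changes:
$$\|\xi_{i-j}-\bar\xi_{i,j}\|_2\lesssim\Delta^{|H-\frac12|}+\Big(\int_{l-j}^\infty k_\alpha(z)^2dz\Big)^{1/2}+(L\Delta)^{\gamma/2}.$$
The middle term tends to $0$ as $l\to\infty$. Hence the average of the right-hand side over $i\le N$ tends to $0$. Bilinearity and Lemma 5.1 give
$$\sqrt\Delta\sum_i\xi_i\diamond\xi_{i-j}\approx\sqrt\Delta\sum_i\bar\xi_{i,0}\diamond\bar\xi_{i,j}.\tag{5.7}$$

Define $\zeta_b\in\mathbb R^r$ by $\zeta_b^j=\sqrt\Delta\sum_{i=bL+1}^{bL+L}\bar\xi_{i,0}\diamond\bar\xi_{i,j}$, and write $\mathbb E_b=\mathbb E[\,\cdot\mid\mathcal F_{\tau_b}]$. We use the following case of the stable martingale CLT [9, Theorem 2.2.15]. For a deterministic grid with vanishing mesh and $\mathcal F_{\tau_{b+1}}$-measurable vectors $\zeta_b$, the process $\sum_{\tau_{b+1}\le t}\zeta_b$ converges to $\mathcal Z$ in the sense of Theorem 2.1 provided that:

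- **(a)** $\mathbb E_b\zeta_b=0$, and $\mathbb E_b[\zeta_b(M_{\tau_{b+1}}-M_{\tau_b})]=0$ whenever $M$ is a component of $W$ or a bounded martingale orthogonal to $W$;
- **(b)** $\sum_{\tau_{b+1}\le t}\mathbb E|\zeta_b|^4\to0$ for each $t$;
- **(c)** $\sum_{\tau_{b+1}\le t}\mathbb E_b[\zeta_b\zeta_b^T]\to\mathcal C\int_0^t|w_s|^4ds$ in probability for each $t$.

*Condition (a).* By Itô's formula, $\zeta_b$ is a square integrable stochastic integral with respect to $W$ over $(\tau_b,\tau_{b+1}]$. It is therefore conditionally centered and conditionally uncorrelated with martingales orthogonal to $W$. Given $\mathcal F_{\tau_b}$, it is an even functional of $W_{\tau_b+\cdot}-W_{\tau_b}$, which settles the components of $W$.

*Condition (b).* Let $\zeta_b^*$ be $\sqrt\Delta$ times the sum of $|\bar\xi_{i,0}\diamond\bar\xi_{i,j}|$ over all $j$ and all $i$ in block $b$. The summands have bounded fourth moments, so
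$$\sum_{\tau_b\le T}\mathbb E(\zeta_b^*)^4\lesssim(L\Delta)^{-1}\Delta^2L^4=L^3\Delta\to0.$$
This proves (b). It also shows that the last, incomplete block in (5.7) is negligible uniformly in $t$.

*Condition (c).* Given $\mathcal F_{\tau_b}$, the family $(\bar\xi_{bL+l,j})_{l,j}$ has the law of $(|w_{\tau_b}|G_{l-j})_{l,j}$, where $G_l=\int_0^\infty k_\alpha(l-z)\,d\beta_z$ for an independent Brownian motion $\beta$. Its brackets equal its conditional covariances. Hence
$$\mathbb E_b[\zeta_b^j\zeta_b^{j'}]=L\Delta\,|w_{\tau_b}|^4\,\mathcal C_L^{jj'},\qquad\mathcal C_L^{jj'}=\sum_{p\in\mathbb Z}\frac1L\sum_{l:\,1\le l,\,l+p\le L}\operatorname{Cov}(G_lG_{l-j},\,G_{l+p}G_{l+p-j'}).$$

By (5.2), $\mathbb E[G_lG_{l+p}]=\int_{-\infty}^lk_\alpha(z)k_\alpha(z+p)\,dz\to\Gamma_p^\alpha$ as $l\to\infty$. This covariance is bounded in modulus by $\kappa_p=\int|k_\alpha(z)k_\alpha(z+p)|\,dz$. Moreover,
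$$\sum_{p\in\mathbb Z}\kappa_p\le\Big(\sum_{m\ge1}\|k_\alpha\|_{L^2[m-1,m]}\Big)^2<\infty,$$
by (5.3) if $\alpha<\frac12$ and trivially if $\alpha=\frac12$.

By Isserlis' formula for Gaussian fourth moments, the $p$th term of $\mathcal C_L^{jj'}$ thus converges to the $p$th term of (2.3). It is dominated by $\kappa_p\kappa_{p+j-j'}+\kappa_{p-j'}\kappa_{p+j}$, so $\mathcal C_L\to\mathcal C$. Finally, $L\Delta\sum_{\tau_{b+1}\le t}|w_{\tau_b}|^4\to\int_0^t|w_s|^4ds$ in $L^1$, by (5.1). This proves (c).

The theorem now follows from (5.6) and (5.7). ∎

## 6. Proof of Corollary 2.2, Theorem 3.1 and Theorem 4.1

*Proof of Corollary 2.2.* The process (1.1) is centered Gaussian with stationary increments. By (5.2), $\operatorname{Var}Y_t=\sigma^2t+\Phi_0^H\Lambda t^{H+1/2}+\Pi t^{2H}$, which gives the first assertion.

By (5.3), the integral over $(-\infty,0]$ contributes $O(\Delta^Hi^{H-1})$ in $L^2$ to $\Delta_i^nY$. By Cauchy–Schwarz, it changes $Q_n=\sum_{i\le N}(\Delta_i^nY)^2$ by $O_{\mathbb P}(\Delta^\alpha)$. Since $\alpha\ge2\alpha-\frac12>H-\frac12$, Theorem 2.1 gives
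$$\Delta^{\frac12-H}\big(Q_n/T-\sigma^2-\Delta^{2H-1}\Pi\big)\overset{\mathbb P}{\longrightarrow}\Phi_0^H\Lambda\neq0.\tag{6.1}$$
For either pure process, the same argument shows that this statistic tends to $0$ or to $-\infty$. This proves singularity.

If $H<\frac12$, then $Q_n\to\infty$ in probability, so $Y$ is not a semimartingale. Let $H>\frac12$, and suppose that $Y=M+A$ is a continuous semimartingale decomposition. Then $\langle M\rangle_t=\sigma^2t$, so $M/\sigma$ is a Brownian motion. Both $Y$ and $M$ are Hölder continuous of every order $\nu<\frac12$. As $A$ has finite variation,
$$Q_n=\sum_{i\le N}(\Delta_i^nM)^2+\sum_{i\le N}\Delta_i^nA\,(\Delta_i^nY+\Delta_i^nM)=\sigma^2T+O_{\mathbb P}(\Delta^\nu).$$
For $\nu>H-\frac12$, this contradicts (6.1). ∎

*Proof of Theorem 3.1.* **Rank.** Consider the linear map $x\mapsto(\sum_{i,i'=1}^qx_{|i-i'|})_{q=1}^4$. Such sums are used for debiasing in the first arXiv version of [5]. The map sends $\Gamma^h$ to $(q^{2h})_q$. So the images of the columns of $J$ span the same space as
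$$q,\qquad q^{H+\frac12},\qquad q^{2H},\qquad q^\nu\log q,$$
where $\nu=2H$ if $H<\frac12$ and $\nu=H+\frac12$ otherwise.

A nonzero function $\sum_jP_j(t)e^{\nu_jt}$, with real polynomials $P_j$ and distinct real $\nu_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros. This follows by induction: divide by one exponential, differentiate and apply Rolle's theorem. Taking $t=\log q$ shows that the four vectors above are linearly independent. Thus $J$ has rank $4$ and $E$ is invertible.

**A change of variables.** As in [2, 11], the logarithms in $D_n$ come from the factors $\Delta^h$. We absorb these factors into the parameters. Let
$$(\omega_n,c_*,\vartheta_*)=\begin{cases}\big(\Delta^{1-2H},\,0,\,(H,0,0,\Pi_T)\big)&\text{if }H<\frac12,\\[2pt]\big(\Delta^{\frac12-H},\,C_T,\,(H,0,\Lambda_T,0)\big)&\text{if }H>\frac12.\end{cases}$$
Define $y_n=\omega_n(\widehat V_T^n-c_*e_1)$ and
$$\psi_n(h,c,\ell,p)=\big(h,\ \omega_n(c-c_*),\ \omega_n\Delta^{h-\frac12}\ell,\ \omega_n\Delta^{2h-1}p\big),\qquad\mu(h,c,\ell,p)=ce_1+\ell\Phi^h+p\Gamma^h.$$
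The map $\psi_n$ is a diffeomorphism, $\mu$ does not depend on $n$, and $y_n-\mu(\psi_n(\theta))=\omega_n(\widehat V^n_T-\mu_n(\theta))$.

Put $\vartheta_n=\psi_n(\Theta_T)$. Then $\vartheta_n\to\vartheta_*$ and $D\mu(\vartheta_*)=J$. Since $\omega_n/d_1=\Delta^{1/2-2\alpha}$, Theorem 2.1 gives
$$d_1^{-1}\big(y_n-\mu(\vartheta_n)\big)\overset{\mathrm{st}}{\longrightarrow}\mathcal Z_T.\tag{6.2}$$

**Existence and limit law.** Let $F(\vartheta,y,Q)=D\mu(\vartheta)^TQ(y-\mu(\vartheta))$. The equation $F_n(\theta)=0$ is equivalent to $F(\psi_n(\theta),y_n,\mathcal W_n)=0$. At $(\vartheta_*,\mu(\vartheta_*),\mathcal W)$ we have $F=0$, $\partial_\vartheta F=-E$ and $\partial_yF=J^T\mathcal W$.

The implicit function theorem provides a locally unique $C^1$ solution $\vartheta=S(y,Q)$, with $\partial_yS=E^{-1}J^T\mathcal W$ at this point. Countably many such neighborhoods cover all possible values of $(\vartheta_*,\mathcal W)$, so $S$ can be chosen measurably. Uniqueness gives $S(\mu(\vartheta),Q)=\vartheta$ locally. With probability tending to one, $\widehat\vartheta_n=S(y_n,\mathcal W_n)$ is defined, and the mean value theorem gives
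$$\eta:=d_1^{-1}(\widehat\vartheta_n-\vartheta_n)=\big(E^{-1}J^T\mathcal W+o_{\mathbb P}(1)\big)\,d_1^{-1}\big(y_n-\mu(\vartheta_n)\big).$$

Set $\widehat\Theta_n=\psi_n^{-1}(\widehat\vartheta_n)$. Direct substitution shows that
$$\psi_n^{-1}(\vartheta_n+d_1\eta)=\Big(H+d_1\eta_1,\ C_T+d_2\eta_2,\ \Delta^{-d_1\eta_1}(\Lambda_T+d_3\eta_3),\ \Delta^{-2d_1\eta_1}(\Pi_T+d_4\eta_4)\Big).\tag{6.3}$$
We have $d_1\log^2\Delta\to0$. Also, $d_1\log\Delta$ is $o(d_3)$ if $H<\frac12$ and $o(d_4)$ if $H>\frac12$. Expanding the two exponentials in (6.3) therefore gives $D_n^{-1}(\widehat\Theta_n-\Theta_T)=\eta+o_{\mathbb P}(1)$. With (6.2), this proves Part 1.

**Uniqueness.** Let $\widetilde H_n$ be the first coordinate of $\widetilde\Theta_n$. At a zero of $F_n$, the last three coordinates of $\psi_n(\widetilde\Theta_n)$ are the $\mathcal W_n$-weighted least squares coefficients of $y_n$ on $e_1,\Phi^{\widetilde H_n},\Gamma^{\widetilde H_n}$. These regressors have linearly independent limits, and $y_n\to\mu(\vartheta_*)$ in probability. Hence $\psi_n(\widetilde\Theta_n)\to\vartheta_*$ in probability, and local uniqueness proves Part 2.

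**The reduced fits.** If $H<\frac14$, the second coordinate of $\vartheta_n$ is $\Delta^{1-2H}C_T=o(d_1)$. If $H>\frac34$, its fourth coordinate is $\Delta^{H-1/2}\Pi_T=o(d_1)$. Setting that coordinate to zero preserves (6.2). The same argument in three variables proves Part 3. ∎

*Proof of Theorem 4.1.* We use the two-point method [14, Chapter 2], with essentially the alternatives of [5]. Keep the preceding notation, with $T=1$ and $\Theta_1=\theta_0$, but let all vectors contain the lags $0,\dots,N-1$. Write $\mathsf T(x)=(x_{|i-i'|})_{i,i'\le N}$.

Let $l$ be the column of $D_n$ in which $R_{n,k}$ is attained for large $n$. For $\delta\in(0,1]$, obtain $\vartheta_n'$ by adding $\delta d_1$ to coordinate $l$ of $\vartheta_n$, and put $\theta_n=\psi_n^{-1}(\vartheta_n')$. By (6.3), $|(\theta_n-\theta_0)_k|\sim\delta R_{n,k}$, and $|\theta_n-\theta_0|$ is $O(\Delta^\epsilon)$ for some $\epsilon>0$.

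Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of $(\Delta^{-\alpha}\Delta_i^nY)_{i\le N}$ under $\theta_0$ and $\theta_n$. By (5.2), the covariance under $\theta$ is $\Delta^{1-2\alpha}\mathsf T(\mu_n(\theta))$. So $\Sigma_1-\Sigma_0$ is $\delta\sqrt\Delta$ times the average of $\mathsf T(\partial_l\mu)$ over the segment $[\vartheta_n,\vartheta_n']$.

Since $\Lambda^2<\sigma^2\Pi$, the vectors $u$ and $v$ are not collinear. After a rotation of $W$, the process $Y$ thus contains a nonzero multiple of an fBm of index $\alpha$ as an independent summand. Hence $\Sigma_0\ge c_0\mathsf T(\Gamma^\alpha)$ for some $c_0>0$. In the Frobenius norm, it follows that
$$\big\|\Sigma_0^{-\frac12}(\Sigma_1-\Sigma_0)\Sigma_0^{-\frac12}\big\|_F\lesssim\delta\sup_{[\vartheta_n,\vartheta_n']}\|\partial_l\mu\|_*,\tag{6.4}$$
where $\|x\|_*^2=N^{-1}\|\mathsf T(\Gamma^\alpha)^{-1/2}\mathsf T(x)\mathsf T(\Gamma^\alpha)^{-1/2}\|_F^2$. We claim that the supremum is bounded, uniformly in $\delta$ and large $n$.

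If $H>\frac12$, then $\|x\|_*^2\le2\sum_{j<N}x_j^2$. On the segment, $j^h\asymp j^H$ for $1\le j<N$, and we also have $\Delta^{H-1/2}j^{2H-2}\le j^{H-3/2}$. So for $l\le3$ the entries of $\partial_l\mu$ are $O((j+1)^{H-3/2}\log(j+2))$, which is square summable. The case $l=4$ occurs only for $H<\frac34$, and then $\partial_4\mu=\Gamma^H$ is square summable.

Now let $H<\frac12$. By [13, Proposition 7.2.9], $\Gamma^h$ has the spectral density
$$f_h(\lambda)=c_h(1-\cos\lambda)\sum_{p\in\mathbb Z}|\lambda+2\pi p|^{-2h-1},\qquad|\lambda|\le\pi,$$
with $c_h>0$ smooth in $h$. Locally uniformly in $h$, this gives $f_h\asymp|\lambda|^{1-2h}$ and $|\partial_hf_h|\lesssim f_h\,(1+|\log|\lambda||)$.

The signed spectral density $\phi$ of $\partial_l\mu$ involves only indices tending to $H$, to $\frac H2+\frac14$ or, if $l=2$, to $\frac12$. All of these are below $H+\frac14$, because $l=2$ occurs only for $H>\frac14$. Thus $\int(\phi/f_H)^2$ is bounded.

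Let $P_1,\dots,P_N$ be an orthonormal basis of the span of $1,e^{\mathrm i\lambda},\dots,e^{\mathrm i(N-1)\lambda}$ in $L^2(f_H\,d\lambda)$. By Bessel's inequality,
$$N\|\partial_l\mu\|_*^2=\sum_{p,q}\Big|\int P_p\overline{P_q}\,\phi\Big|^2\le\int\Big(\frac{\phi}{f_H}\Big)^2f_H\sum_p|P_p|^2.$$
Convolution with $\mathcal D(z)=\frac1{2\pi}\sum_{j=0}^{N-1}e^{\mathrm ijz}$ reproduces each $P_p$. A second use of Bessel's inequality gives
$$\sum_p|P_p(\lambda)|^2\lesssim\int_{-\pi}^\pi|\mathcal D(\lambda-z)|^2|z|^{2H-1}dz\lesssim N|\lambda|^{2H-1}\lesssim\frac N{f_H(\lambda)}.$$
For the middle bound, use $\int|\mathcal D|^2\lesssim N$ on $|z|\ge|\lambda|/2$, and $|\mathcal D(\lambda-z)|^2\lesssim N/|\lambda|$ on $|z|<|\lambda|/2$. This proves the claim.

Choose $\delta$ so small that the left-hand side of (6.4) is at most $\frac12$, and let $\epsilon_i$ be the eigenvalues of the matrix appearing there. The Kullback–Leibler divergence between the two laws is
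$$\tfrac12\sum_{i\le N}\{\epsilon_i-\log(1+\epsilon_i)\}\le\tfrac12\sum_{i\le N}\epsilon_i^2\le\tfrac18.$$
By Pinsker's inequality, their total variation distance is at most $\frac14$. For large $n$, no estimate lies within $\delta R_{n,k}/3$ of both $(\theta_0)_k$ and $(\theta_n)_k$. So under one of the two laws, an error of at least this size has probability at least $\frac38$. ∎
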